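# How many sequences determine the ancestor in multiple-hidden i.i.d. models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$ sequences that descend from a random ancestor along a star tree with branches of length $t$. Evolution follows the TKF91 model with equal insertion and deletion rates $\lambda>0$, and an irreducible reversible substitution process with spectral gap $\alpha$. We ask how large $k$ must be, as $t$ grows, for the sequences to carry a given fraction of the entropy of the ancestor. If the homology structure is observed, a number exponential in $t$ is enough. We show that when it is hidden, and in the limit of long sequences, the number needed is
$$k=\exp\{(2+o(1))(\lambda+\alpha)\,t\log_2 t\}$$
for every fixed fraction in $(0,1)$. We also find the information rate below this threshold: if the exponent is multiplied by a fixed $\beta<1$, the rate is $\exp\{-t^{1-\beta+o(1)}\}$. For an ancestor of length $n\le e^{t/\log t}$, exact recovery has a threshold of the same form, with $\log_2 t$ replaced by $\log_2\log n+O(\log\log t)$.

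## 1 Introduction

One reason for aligning many sequences together is that an ancestor which has faded from each descendant can still be read from all of them. When the alignment is known this is a matter of averaging within columns, and a weak signal is compensated by a number of sequences polynomial in its inverse. Under the insertion-deletion model of Thorne et al. (1991), known as TKF91, the columns are themselves unknown. They must be inferred from the same weak signal, and it is not clear what this costs.

Arribas-Gil (2009), building on Arribas-Gil et al. (2006), gave a framework in which the question has a precise form. She described $k$ sequences on a star tree by a hidden i.i.d. homology structure and proved that the normalized log-likelihoods converge. One of the resulting Information divergence rates differs from a linear function of $k$ by exactly the information per site that the sequences carry about their ancestor (Lemma 1 below). In her work the tree is fixed and the parameter varies. Here the parameter is known, and we study how this information depends on the number and length of the branches.

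Ancestral reconstruction with indels has been shown to be possible on regular trees with small indel probabilities (Andoni et al., 2012), and on densely sampled trees of bounded height (Fan and Roch, 2020). The star tree is close to the trace reconstruction problem. For a fixed channel, a random word can be recovered from subpolynomially many traces (Holden et al., 2020). For deletions it can be approximately recovered from a bounded number (Chase and Peres, 2021; Chen et al., 2021), and one trace already has a positive information rate (Jeong and Pernice, 2026). Chen et al. (2022) show that traces are of little use when their number times the retention probability is small, which corresponds here to an exponential lower bound. For worst-case words and a fixed deletion probability, Burudgunte et al. (2026) proved a quasipolynomial upper bound, improved in OpenAI (2026b), and OpenAI (2026a) proved a lower bound $n^{\Omega(\log\log n)}$. These results do not determine the number of sequences needed for a random ancestor as the signal tends to zero.

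We determine the logarithm of this number to first order, for equal insertion and deletion rates. If $\rho$ is the signal left in one letter, the number is $\rho^{-(2+o(1))\log_2\log(1/\rho)}$, so no fixed power of $1/\rho$ suffices. By comparison, when a generic signal of fixed length is hidden by one unknown cyclic shift, the sixth power is enough (Perry et al., 2019).

Several of our tools come from trace reconstruction.

- Generating functions of expected letters were used by De et al. (2017) and Nazarov and Peres (2017), and those of products of letters by Chase (2021).
- Locating a known prefix in a trace by a stopping time is due to Peres and Zhai (2017) and Holden et al. (2020). Block sums were used for phylogenies by Daskalakis and Roch (2013).
- Repeatedly squaring a length scale is the idea of Burudgunte et al. (2026), whose statistics may triple in order at each step; see also OpenAI (2026b).

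Our two main steps show that, for a random ancestor, one additional letter is enough for each squaring, and that no method can do essentially better.

Section 2 describes the model and defines the ancestral information rate. Section 3 states the results. Section 4 proves the upper bounds on the information, and Section 5 constructs estimators that give the lower bounds. Section 6 extends the bounds to some other trees, and a discussion closes the paper.

## 2 Motivation: the star tree and the information on the root

### 2.1 The TKF91 model on one branch

Let $\mathcal A$ be a finite alphabet with at least two letters. The substitution process is an irreducible Markov chain on $\mathcal A$ with transition matrices $p_t$, reversible with respect to $\nu$. Let $\alpha>0$ be its spectral gap and $\lambda>0$ the common rate of insertion and deletion. We write
$$\gamma=\lambda+\alpha,\qquad \tau=\lambda t,\qquad u=\frac{\tau}{1+\tau},\qquad \rho=(1+\tau)e^{-\gamma t}.$$
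Logarithms are natural unless a base is shown. The positive constants $c,C$ depend only on $\lambda$ and the substitution process, and may change from line to line. We always assume that $t$ exceeds such a constant.

The root $R=R_{1:n}$ has i.i.d. letters of law $\nu$. The model of Arribas-Gil (2009, Section 2) can be read as follows. Along a branch, each site $j$ independently produces a word, its *family*, and the leaf is the concatenation of the families.

- The family is empty with probability $u$.
- Otherwise it has a first letter. With probability $(1+\tau)e^{-\tau}$ this letter is homologous to $R_j$ and has law $p_t(R_j,\cdot)$. If not, it has law $\nu$.
- After each letter, with probability $u$, comes one more letter of law $\nu$.

Thus the first letter equals $a$ with probability $\nu(a)\{1+\rho K(R_j,a)\}$, where
$$K(a',a)=e^{\alpha t}\{p_t(a',a)/\nu(a)-1\}.$$
The spectral decomposition of $p_t$ gives $|K|\le C$.

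Fix a basis of real eigenfunctions for the functions of $\nu$-mean zero, each with supremum norm one. We write $\chi$ for a member with eigenvalue $e^{-\alpha t}$, and $\chi'$ for an arbitrary member. Given the root, $\chi$ has mean $\rho\chi(R_j)$ at the first letter of family $j$. Similarly $\chi'$ has mean $\rho'\chi'(R_j)$ there, with $\rho'\ge e^{-Ct}$. Both have mean zero at the other letters.

Let $N_j$ be the length of family $j$ and $Z_j=N_1+\dots+N_j$. The $N_j$ are i.i.d. with mean one and are independent of $R$. For $|z|\le1$, put $g(z)=\mathbb E z^{N_1}$ and
$$q(z)=\mathbb E[z^{N_1-1};N_1\ge1]=\frac{(1-u)^2}{1-uz},\qquad \tfrac12(1-u)^2\le|q(z)|\le1 .$$
A direct computation gives $1/(1-g(z))=\tau+1/(1-z)$. Taking real parts, we find for $w=g(z)$ that
$$\frac{1-|w|^2}{|1-w|^2}=2\tau+\frac{1-|z|^2}{|1-z|^2}. \tag{1}$$
Also $|1-w|=(1-u)|1-z|/|1-uz|\le|1-z|$.

### 2.2 The ancestral information rate

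The leaves $X^1,\dots,X^k$ are generated independently given $R$, on branches of length $t$. Write $\mathbb X=(X^1,\dots,X^k)$, and let $I_{k,n}=I(R_{1:n};\mathbb X)$ be the mutual information.

Let $\theta_0$ be the parameter of this multiple-hidden i.i.d. model. Let $\theta_\perp$ be the parameter with the same law for the homology structure, but with all emitted letters independent of law $\nu$. The rate $D^*(\theta\mid\theta_0)$ of Arribas-Gil (2009) is the limit of $1/n$ times the Kullback-Leibler divergence between the laws of $\mathbb X$ under $\theta_0$ and $\theta$.

**Lemma 1.** *The sequence $I_{k,n}$ is subadditive in $n$. The limit $I_k(t)=\lim_n I_{k,n}/n$ satisfies, for every $n$,*
$$\frac{I_{k,n}}n-\frac{k\{1+\log(n+1)\}}n\le I_k(t)\le\frac{I_{k,n}}n. \tag{2}$$
*Moreover $I_k(t)$ is nondecreasing in $k$, is at most the entropy $H(\nu)$, and*
$$D^*(\theta_\perp\mid\theta_0)=kI_1(t)-I_k(t)\ge0. \tag{3}$$

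**Proof.** Cut the root into blocks and reveal how many descendants each block has in each leaf. The blocks become independent experiments, and the information does not decrease. This gives subadditivity and the upper bound in (2). For blocks of length $n$, each revealed number has mean $n$ and hence entropy at most $1+\log(n+1)$. This gives the lower bound.

Under $\theta_\perp$ the leaves are independent, with the same marginal laws as under $\theta_0$. The divergence is therefore $\sum_iH(X^i)-H(\mathbb X)$, which equals $kI_{1,n}-I_{k,n}$ by conditional independence. The remaining assertions are immediate. $\square$

We call $I_k(t)$ the *ancestral information rate*.

### 2.3 The case of an observed homology structure

If the homology structure is observed, the sites can be treated separately. Each leaf contains a letter homologous to $R_j$ with probability $e^{-\lambda t}$, so the information per site is at most $Cke^{-(\lambda+2\alpha)t}$.

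Conversely, let $\alpha'$ be the largest decay rate of an eigenfunction. Sum each $\chi'$ over the letters homologous to $R_j$. By Chebyshev's inequality, these sums determine $R_j$ with probability tending to one when $ke^{-(\lambda+2\alpha')t}\to\infty$. The number of sequences needed is thus exponential in $t$.

## 3 Growth of the ancestral information rate

It is convenient to measure the number of leaves by
$$x=\frac{\log k}{2\gamma t}.$$

**Theorem 1.** *In the model of Section 2, there are constants $c,C,t_0$ such that the following holds for all $t\ge t_0$ and $k\ge1$.*

*i) We have*
$$c\,t^{-2}\exp\{-Ct2^{-x}\}\ \le\ I_k(t)\ \le\ t^{C(1+x)}\exp\Big\{-\frac{c\,t2^{-x}}{1+x}\Big\}.$$

*ii) If $x\ge\log_2t+C$, then $I_k(t)\ge H(\nu)-e^{-t/\log t}$.*

Substituting values of $x$ gives the threshold and the behavior below it.

**Corollary 1.** *Fix $\eta\in(0,1)$, and let $k_\eta(t)$ be the least $k$ with $I_k(t)\ge\eta H(\nu)$. For all large $t$,*
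$$2\gamma t\,(\log_2t-4\log_2\log t)\ \le\ \log k_\eta(t)\ \le\ 2\gamma t\,(\log_2t+C).$$
*If $\beta\in[0,1)$ is fixed and $x=(\beta+o(1))\log_2t$, then $I_k(t)=\exp\{-t^{1-\beta+o(1)}\}$.*

By (3), this also locates the value of $k$ at which the divergence rate passes from $kI_1(t)-o(1)$ to $kI_1(t)-H(\nu)+o(1)$.

The next result concerns finite roots. Let $d_{\rm e}$ be the edit distance, with unit cost for insertions, deletions and substitutions.

**Theorem 2.** *There are constants $c,C,t_0$ such that the following holds for $t\ge t_0$, $k\ge1$ and $n\ge3$. Put $t_n=\min(t,\log n)$.*

*i) We have*
$$\frac{I_{k,n}}n\le t^{C(1+x)}\exp\Big\{-\frac{c\,t_n2^{-x}}{1+x}\Big\}.$$
*If $x\le\log_2t_n-4\log_2\log t$, then every estimator $\hat R$ satisfies*
$$\mathbb E\,d_{\rm e}(R,\hat R)\ge\min_v\mathbb E\,d_{\rm e}(R,v)-n/t,$$
*where the minimum is over fixed words $v$.*

*ii) If $n\le e^{t/\log t}$ and $x\ge\log_2\log n+C$, there is an estimator, which uses $n$ and the model parameters, with $\mathbb P(\hat R\ne R)\le2e^{-t/\log t}$.*

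The form of the answer has a simple explanation. The mean of a product of $r$ leaf letters is of order $\rho^r$, so about $e^{2\gamma tr}$ leaves are needed to see it. Indels blur a distance $d$ by about $\sqrt d$, and each additional letter in the product replaces a positional uncertainty by its square root. Direct alignment leaves an uncertainty exponential in $t$, and about $\log_2t$ square roots are needed to remove it.

## 4 Upper bounds on the information

In this section $r$ and $B$ are integers with $1\le r\le\log_2t+2$ and $B\ge2$. Put
$$B_s=B^{2^{s-1}}\quad(1\le s\le r+2),\qquad L=B_{r+2},$$
and assume that $L\le e^{\gamma t/2}$. Note that $B_{s+1}=B\cdot B_1\cdots B_s$ and that each $B_s$ divides $L$.

### 4.1 Moments of low order take few values

For $v\in\mathcal A^L$, $m\le r$ and $a\in\mathcal A^m$, define
$$S_v(w_0,\dots,w_m;a)=\sum_{0=j_0<j_1<\dots<j_{m+1}=L+1}\ \prod_{s=1}^mK(v_{j_s},a_s)\prod_{s=0}^mw_s^{\,j_{s+1}-j_s-1}.$$
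Let $\mathcal C$ be the image of the unit circle under $g$. By (1), it is the circle $1-|w|^2=2\tau|1-w|^2$, which passes through $1$ and has radius $1/(1+2\tau)$.

**Lemma 2.** *The set $\mathcal A^L$ has a partition into at most $\exp(t^{Cr}L/B)$ classes with the following property. If $v,v'$ are in the same class, then $|S_v-S_{v'}|\le e^{-t^3}$ for all $m\le r$, all $a\in\mathcal A^m$ and all $w\in\mathcal C^{m+1}$.*

**Proof.** *Matrix form.* For $a\in\mathcal A^r$ and a letter $a'$, let $A_{a'}(w)$ be the matrix indexed by $0,\dots,r$ with diagonal $w_0,\dots,w_r$, entries $K(a',a_s)$ at positions $(s-1,s)$, and zeros elsewhere. Then $S_v(w_0,\dots,w_m;a_{1:m})$ is entry $(0,m)$ of $A_{v_1}\cdots A_{v_L}$.

Consider a product of $\ell\le L$ such matrices, with all $|w_s|\le1+2/\ell$. Its entries are bounded by $e^2(CL)^r\le e^{t^2}$.

*A cover of $\mathcal C^{r+1}$.* On $\mathcal C$ we have $1-|w|\ge|1-w|^2$. Call a disc *inner* if it has center $\zeta\in\mathcal C\setminus\{1\}$ and radius $|1-\zeta|^2/2$. An inner disc, when doubled, lies in the closed unit disc.

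The part of $\mathcal C$ where $2^{-i-1}\le|1-w|\le2^{-i}$ has length at most $C2^{-i}$, so it is covered by $C2^i$ inner discs. Hence the part where $|1-w|>1/B_s$ is covered by a family $\mathcal D_s$ of at most $CB_s$ inner discs.

For $0\le s\le r+1$, a *cell of type $s$* is a product of $r+1$ discs formed as follows. Choose an ordered list of $s$ coordinates, and give the $i$-th of them a disc from $\mathcal D_i$. Give every other coordinate the disc $|1-w|\le1/B_{s+1}$.

The cells cover $\mathcal C^{r+1}$. Indeed, order the numbers $|1-w_i|$ decreasingly, and take the largest $s$ such that the $i$-th of them exceeds $1/B_i$ for every $i\le s$.

For a cell of type $s$, cut $\{1,\dots,L\}$ into consecutive blocks of length $B_{s+1}$. The total number of pairs (cell, block) is at most
$$\sum_{s=0}^{r+1}\{C(r+1)\}^sB_1\cdots B_s\,\frac L{B_{s+1}}\le t^{Cr}\,\frac LB. \tag{4}$$

*The partition.* Fix a pair (cell, block) and $a\in\mathcal A^r$, and consider the product of the matrices $A_{v_j}$ over the block. Its entries are polynomials bounded by $e^{t^2}$ on the doubled cell. Use affine coordinates in which the doubled cell is the unit polydisc. The Taylor coefficients are then bounded by $e^{t^2}$, and the cell itself is the polydisc of radius $1/2$.

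Let $Q=\lceil t^4\rceil$. Record all coefficients of degree less than $Q$ in each variable, rounded to a grid of mesh $2^{-Q}$. Do this for every entry, every $a$ and every pair. Two words belong to the same class if their records agree. For one pair, the logarithm of the number of possible records is at most $|\mathcal A|^r(r+1)^2Q^{r+1}Ct^4\le t^{Cr}$. With (4), this gives the bound on the number of classes.

Now let $v,v'$ be in the same class, and let $w\in\mathcal C^{r+1}$ lie in a given cell. For each block of that cell, the two block products differ entrywise by at most $C(r+1)2^re^{t^2}2^{-Q}\le e^{-t^4/2}$. Replace the blocks of $v$ by those of $v'$ one at a time. Since all $|w_s|\le1$, the full products differ entrywise by at most $L(r+1)^2e^{2t^2}e^{-t^4/2}\le e^{-t^3}$. $\square$

### 4.2 From moments to likelihoods

Let $P_v$ be the law of one leaf when the root is $v\in\mathcal A^L$.

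**Lemma 3.** *If $v,v'$ are in the same class, then $\mathrm{KL}(P_v\|P_{v'})\le(C\rho L)^{2r+2}+3e^{-t^2}$.*

**Proof.** For a word $y$ of length $\ell$, put $P_0(y)=\mathbb P(Z_L=\ell)\,\nu^{\otimes\ell}(y)$. Then $P_v=\Lambda_vP_0$, where
$$\Lambda_v(y)=\mathbb E\Big[\prod_{j:N_j\ge1}\{1+\rho K(v_j,y_{Z_{j-1}+1})\}\ \Big|\ Z_L=\ell\Big]=1+\sum_{m\ge1}\rho^m\Lambda_v^{(m)}(y).$$
We have $|\Lambda_v^{(m)}|\le(CL)^m$ and $C\rho L\le1/4$. So $\Lambda_v$ and its partial sums lie in $[2/3,4/3]$, and the terms with $m>r$ sum to at most $2(C\rho L)^{r+1}$ in absolute value.

Expanding the product gives
$$\mathbb P(Z_L=\ell)\,\Lambda^{(m)}_v(y)=\sum_{1\le i_1<\dots<i_m\le\ell}M_v(i,\ell;y_{i_1},\dots,y_{i_m}),$$
where
$$M_v(i,\ell;a)=\sum_{j_1<\dots<j_m}\prod_{s=1}^mK(v_{j_s},a_s)\;\mathbb P\big(N_{j_s}\ge1\text{ and }Z_{j_s-1}+1=i_s\text{ for all }s,\ Z_L=\ell\big).$$
Put $i_0=0$ and $i_{m+1}=\ell+1$. By independence of the family lengths,
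$$\sum_{i,\ell}M_v(i,\ell;a)\prod_{s=0}^mz_s^{\,i_{s+1}-i_s-1}=S_v\big(g(z_0),\dots,g(z_m);a\big)\prod_{s=1}^mq(z_s).$$
Fourier inversion on the torus and Lemma 2 give $|M_v-M_{v'}|\le e^{-t^3}$ for $m\le r$.

Let $\Delta=\sum_{m\le r}\rho^m(\Lambda_v^{(m)}-\Lambda_{v'}^{(m)})$, so that $|\Delta|\le1$. Separate the lengths $\ell\le e^{2t^2}$ from the others, and use Markov's inequality for the latter. This gives
$$\mathbb E_{P_0}\Delta^2\le\mathbb E_{P_0}|\Delta|\le r\,e^{2(r+1)t^2-t^3}+Le^{-2t^2}\le e^{-t^2}.$$
The lemma follows from $\mathrm{KL}(P_v\|P_{v'})\le\mathbb E_{P_0}[(\Lambda_v-\Lambda_{v'})^2/\Lambda_{v'}]$. $\square$

**Proof of Theorem 2 i) and of the upper bound in Theorem 1.** Take
$$r=\lceil x\rceil+1,\qquad B=\Big\lfloor\exp\Big\{\frac{\min(\gamma,1)\,t_n}{(r+1)2^{r+2}}\Big\}\Big\rfloor .$$
If $x\ge\log_2t$ or $B<2$, the claimed bound on $I_{k,n}/n$ exceeds $H(\nu)$ for suitable constants. Otherwise the assumptions of this section hold, with $\log L\le\gamma t/(2r+2)$ and $L\le n^{1/4}$.

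We use a standard covering argument, as in Yang and Barron (1999). Given the class of the root, the information is at most $k$ times the largest divergence within that class. Therefore
$$I_{k,L}\le t^{Cr}L/B+k(C\rho L)^{2r+2}+3ke^{-t^2}.$$
Since $r+1\ge x+2$, the middle term is at most $\exp\{-3\gamma t+C(\log t)^2\}\le1$. The last term is also at most one. Subadditivity now gives
$$\frac{I_{k,n}}n\le\frac{I_{k,L}}L+\frac{LH(\nu)}n\le\frac{t^{Cr}}B,$$
which is the claimed bound. Letting $n\to\infty$ gives the upper bound in Theorem 1.

If $x\le\log_2t_n-4\log_2\log t$, we obtain $I_{k,n}\le n/t^2$. For fixed $v$, changing one letter of $R$ changes $d_{\rm e}(R,v)$ by at most one. So this variable is sub-Gaussian with variance factor $n/4$. By the variational formula for relative entropy, its mean under any law $\mu$ is at least $\mathbb E\,d_{\rm e}(R,v)-\{n\,\mathrm{KL}(\mu\|\nu^{\otimes n})/2\}^{1/2}$. Apply this with $v=\hat R$ and $\mu$ the posterior law of $R$, and average using Jensen's inequality. The loss is at most $(nI_{k,n}/2)^{1/2}\le n/t$. $\square$

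## 5 Recovery of the root

We first estimate the root from a given site onwards, assuming that the earlier letters are known. Number the sites so that the given site is $0$, and call the letters at negative sites the *past*. Any two words $v,v'$ that we compare have the same sites and the same past. Functions of letters are taken to be zero outside the word.

### 5.1 Scales and statistics

Put
$$b=\lceil e^{20\gamma t}\rceil,\qquad M=b^3,\qquad r^*=\lceil\log_2\log_2(2M)\rceil,\qquad\delta=e^{-2t/\log t}.$$
Thus $r^*=\log_2t+O(1)$. For $m\ge12$, define
$$D_m=2^{2^m+m},\qquad d_m=\tau D_m^2,\qquad\omega_m=\frac1{4\tau D_m},\qquad\Gamma_m=\{e^{-1/d_m+\mathrm i\varphi}:|\varphi|\le\omega_m\}.$$
These scales satisfy
$$\omega_{m+1}d_m=2^{m-3},\qquad d_m/d_{m-1}=2^{2^m+2},\qquad P:=2\prod_{m=13}^{r^*}4d_m\le e^{Ct}. \tag{5}$$

For $w\in\Gamma_m$ we have $1-|w|^2\ge1/d_m$ and $|1-w|\le2\omega_m$. The left side of (1) is then at least $4\tau$. Consequently $w=g(z)$ for some $z$ in the unit disc, and $1-|z|^2\ge(1-|w|^2)/2$. In particular,
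$$|z|\le1-1/(4d_m). \tag{6}$$

Fix integers $13\le m_0\le r\le r^*$. Given $\chi'$ and points $w_m=g(z_m)\in\Gamma_m$ for $m_0\le m\le r$, associate with a root word $v$ the functions
$$F_{m_0}(j)=\chi'(v_j),\qquad G_m(j)=\sum_{j'>j}w_m^{\,j'-j-1}F_m(j'),\qquad F_{m+1}(j)=\chi(v_j)G_m(j).$$
Note that $|G_r|\le P/2$. For a word $Y$ of length $\ell$, put
$$\Phi(Y)=\sum_{0=i_{r+1}<i_r<\dots<i_{m_0}\le\ell}\chi'(Y_{i_{m_0}})\prod_{m=m_0+1}^r\chi(Y_{i_m})\prod_{m=m_0}^rz_m^{\,i_m-i_{m+1}-1}.$$

Call $Y$ a *tail from site $j$* if it consists of $s$ independent letters of law $\nu$, where $s\ge0$ has probability $(1-u)u^s$, followed by independent families of all the sites after $j$.

**Lemma 4.** *If $Y$ is a tail from site $j$, then $\mathbb E_v\Phi(Y)=\kappa\,G_r(j)$, where*
$$\kappa=\rho'\rho^{\,r-m_0}\prod_{m=m_0}^rq(z_m),\qquad|\kappa|\ge\kappa_0:=e^{-\gamma t(r-m_0)-Ct}.$$

**Proof.** Given the lengths, the letters are independent. A term has nonzero mean only if each $i_m$ is the first position of a family, say that of site $j_m$. Put $j_{r+1}=j$ and average over the lengths.

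Each site strictly between $j_{m+1}$ and $j_m$ contributes $g(z_m)=w_m$. The family of $j_m$ contributes $q(z_{m-1})$ if $m>m_0$, and $1-u$ if $m=m_0$. The initial $s$ letters contribute $q(z_r)/(1-u)$. The product of these factors gives the identity. The bound follows from $r=O(\log t)$. $\square$

The next lemma is a variant of an inequality of Borwein et al. (1999). We include a proof for the arc that we need.

**Lemma 5.** *There is a constant $C_0$ such that, whenever $v_0\ne v_0'$, some $\chi'$ and some $w\in\Gamma_{13}$ satisfy*
$$\Big|\sum_{j\ge0}w^j\{\chi'(v_j)-\chi'(v'_j)\}\Big|\ge e^{-C_0t}. \tag{7}$$

**Proof.** Choose $\chi'$ with $\chi'(v_0)\neq\chi'(v'_0)$, and let $f(w)$ be the sum in (7). Then $|f(0)|\ge c$ and $|f(w)|\le2/(1-|w|)$.

Let $V$ be the disc with center $1/3$ and radius $2/3$. On $V$ we have $1-|w|\ge|1-w|^2/4$. Hence $f_1(w)=(1-w)^2f(w)/8$ is bounded by one there.

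Put $d=d_{13}=O(t)$ and $\Gamma=\{e^{-1/d+\mathrm i\varphi}:|\varphi|\le1/d\}\subset\Gamma_{13}$. This arc lies in $V$, at distance at least $c/d$ from the boundary. Let $h$ be the Green potential in $V$ of the uniform probability on $\Gamma$.

The Green function of $V$ with pole $\zeta\in\Gamma$ is at most that of the unit disc, and so at most $\log\{1+2/(d|w-\zeta|)\}$. Averaging over $\zeta$ gives $h\le C$. At $w=0$ the Green function is at least $c/d$, so $h(0)\ge c/d$.

Let $\epsilon=\max_\Gamma|f_1|$. The function $\log|f_1|+C^{-1}h\log(1/\epsilon)$ is subharmonic on $V\setminus\Gamma$ and nonpositive on its boundary. Evaluating it at $0$ gives $\log(1/\epsilon)\le Cd$. Since $|f|\ge|f_1|$ on $\Gamma$, the result follows. $\square$

**Definition 1.** The words $v,v'$ are *$m_0$-separated* if (7) holds for some $\chi'$ and some $w\in\Gamma_{m_0}$.

### 5.2 One letter for each scale

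Let $T=C_1t$. The constant $C_1$ is taken large enough that $P\le e^{T/10}$ and $C_1\ge2C_0$, and will be enlarged in the next proof. Define
$$l_r=\lceil16Td_{r-1}\rceil,\qquad\mathcal W_r=\mathbb Z\cap[-l_r-1/\omega_r,\,-l_r].$$
We write $\Delta F_m$ and $\Delta G_m$ for the differences between the functions associated with $v$ and $v'$.

**Lemma 6.** *Suppose that the past consists of at least $Td_r$ i.i.d. letters of law $\nu$. With probability at least $1-\delta$ it has the following property. For every $m_0$-separated pair $v,v'$ with this past, one can choose $\chi'$ and $w_m\in\Gamma_m$, $m_0\le m\le r$, such that*
$$\Big|\sum_{j\in\mathcal W_r}\mu(j)\,\Delta G_r(j)\Big|\ge e^{-3T}$$
*for every nonnegative measure $\mu$ on $\mathcal W_r$ of mass at least $1/2$.*

**Proof.** *Step 1: the difference is almost geometric in the past.* Put $P_m=2\prod_{13\le s<m}4d_s$. We claim that
$$|\Delta F_m(j)|\le P_m\exp\{-\max(-j,0)/(2d_{m-1})\}. \tag{8}$$
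This is clear for $m=m_0$. For $m>m_0$, expand $F_m(j)$ as a sum over $j=j_m<\dots<j_{m_0}$. The terms with $j_{m_0}<0$ are the same for $v$ and $v'$. In the other terms, the exponents $j_s-j_{s+1}-1$ of the $w_s$ sum to at least $-j-(m-m_0)$. Use $|w_s|\le e^{-1/(2d_{m-1})}e^{-1/(2d_s)}$ for $s<m$, and sum the geometric series. This proves (8).

Define $c_m(w)=\sum_jw^j\Delta F_m(j)$. By (8) and (5), for $w\in\Gamma_m$,
$$\sum_j|w|^j\,|\Delta F_m(j)|\le P. \tag{9}$$
For $l\ge1$, the same estimate applied to the terms with $j\le-l$ gives
$$\Delta G_m(-l)=w_m^{\,l-1}\{c_m(w_m)+\epsilon_{m,l}\},\qquad|\epsilon_{m,l}|\le Pe^{-l/(4d_{m-1})}. \tag{10}$$

*Step 2: a property of the random past.* For $m_0\le m<r$, put
$$U_m=\frac{32T}{\omega_{m+1}},\qquad\sigma_m^2=\frac{U_m}{\omega_{m+1}},\qquad\beta_{m,l}=\exp\Big\{-\frac{(l-U_m)^2}{2\sigma_m^2}-\frac l{d_m}+\frac l{d_{m+1}}\Big\}.$$
Then $U_m/d_m=2^{8-m}T$ and $3U_m/2\le Td_r$. We show that, with probability at least $1-\delta$,
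$$\Big|\sum_{U_m/2\le l\le3U_m/2}\chi(v_{-l})\,\beta_{m,l}\,e^{\mathrm i\varphi l}\Big|\ge2e^{-E_m},\qquad E_m=2^{8-m}T+C\Big(2^m+\log\frac1\delta\Big), \tag{11}$$
for all these $m$ and all $\varphi\in\omega_{m+1}\mathbb Z$ with $|\varphi|\le2\omega_m$. The constant $C$ in (11) does not depend on $C_1$.

Let $\xi>0$ be the smallest difference between distinct values of $\chi$, and put $A=1+4/\xi$. Let $p<1$ be the largest probability of a value of $\chi$ under $\nu$. Let $\bar s$ be the least integer with $p^{\bar s}\le\delta\,2^{-m-2^m-4}$. Then $\bar s\le C(2^m+\log(1/\delta))\le Ct$.

On $[U_m,3U_m/2]$ the weights $\beta_{m,l}$ decrease, by a factor at most $2$ at each step and by a factor at least $e^{3T}$ in total. The first of them is at least $e^{-U_m/d_m}/2$. For $C_1$ large, we can therefore select $\bar s$ indices in this interval, starting with the first, such that successive selected weights have ratios between $A$ and $2A$. Let $\bar\beta$ be the last selected weight, so that $\bar\beta\ge(2A)^{-\bar s}e^{-U_m/d_m}$.

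Condition on the letters at all the other indices. Consider two different assignments of values of $\chi$ to the selected indices. By looking at the first index where they differ, we see that the two sums in (11) are at distance at least $\{\xi-2/(A-1)\}\bar\beta=\xi\bar\beta/2$. At most one assignment can thus give a sum of modulus less than $\xi\bar\beta/4$, and this has probability at most $p^{\bar s}$. There are at most $2^{2^m+4}$ values of $\varphi$, so a union bound proves (11).

Finally,
$$\sum_{m=m_0}^{r-1}E_m\le\frac T{16}+C\Big(2^{r^*}+r^*\log\frac1\delta\Big)\le\frac T{16}+Ct\le\frac T2, \tag{12}$$
after enlarging $C_1$. From now on $C_1$ is fixed, and we consider a past that satisfies (11).

*Step 3: passing to the next scale.* Suppose that $m<r$, and that $w_{m_0},\dots,w_m$ have been chosen with $|c_m(w_m)|\ge e^{-T}$. We show that
$$\max_{\Gamma_{m+1}}|c_{m+1}|\ge e^{-E_m}|c_m(w_m)|. \tag{13}$$
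Write $U=U_m$, $\sigma=\sigma_m$ and $\omega=\omega_{m+1}$. Choose $\psi$ with $|\psi|\le\omega/2$ such that $\varphi=\arg w_m+\psi$ belongs to $\omega\mathbb Z$. Consider
$$\Sigma=\sum_{l\in\mathbb Z}e^{-(l-U)^2/(2\sigma^2)}\,e^{\mathrm i\psi l}\,e^{l/d_{m+1}}\,\Delta F_{m+1}(-l).$$

If $\mathcal N$ is a standard Gaussian variable, the Gaussian factor equals $\mathbb E\,e^{\mathrm i\mathcal N(l-U)/\sigma}$. Hence
$$|\Sigma|\le\mathbb E\,\big|c_{m+1}\big(e^{-1/d_{m+1}-\mathrm i(\psi+\mathcal N/\sigma)}\big)\big|\le\max_{\Gamma_{m+1}}|c_{m+1}|+2Pe^{-4T}.$$
Here we used (9) and $\mathbb P(|\mathcal N|>\sigma\omega/2)\le2e^{-\sigma^2\omega^2/8}=2e^{-4T}$.

On the other hand, by (9), the terms of $\Sigma$ with $|l-U|>U/2$ contribute at most $Pe^{-U^2/(8\sigma^2)}=Pe^{-4T}$. In the remaining terms the site $-l$ belongs to the common past, so
$$\Delta F_{m+1}(-l)=\chi(v_{-l})\,\Delta G_m(-l).$$
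We apply (10), in which $|\epsilon_{m,l}|\le Pe^{-4T}$ by (5). These terms then sum to $c_m(w_m)/w_m$ times the sum in (11), up to an error of at most $2(U+1)Pe^{-4T}$.

Since $U\le TP$, all the errors together are at most $e^{-3T}$. Therefore
$$\max_{\Gamma_{m+1}}|c_{m+1}|\ge2e^{-E_m}|c_m(w_m)|-e^{-3T},$$
which implies (13).

*Step 4: conclusion.* Separation provides $\chi'$ and $w_{m_0}$ with $|c_{m_0}(w_{m_0})|\ge e^{-T/2}$. By (12) and (13), we can choose the following $w_m$ in turn, keeping $|c_m(w_m)|\ge e^{-T}$ up to $m=r$.

For $-l\in\mathcal W_r$, the error in (10) is at most $Pe^{-4T}\le|c_r(w_r)|/4$. Also $|w_r|^{l-1}\ge e^{-T}$, and the arguments of $w_r^{\,l-1}$ and $w_r^{\,l_r-1}$ differ by at most $1$. After a common rotation, every $\Delta G_r(-l)$ thus has real part at least $(\cos1-1/4)e^{-2T}\ge e^{-2T}/4$. Summing against $\mu$ finishes the proof. $\square$

### 5.3 An estimator

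Fix a past. An *anchored sampling rule* specifies, for each root $v$ with that past, the law of a pair $(J,Y)$ with the following properties.

- Given $J=j<\infty$, the word $Y$ is a tail from site $j$. If $J=\infty$, it is empty.
- The probabilities $\mathbb P_v(J=j)$, $j\in\mathcal W_r$, do not depend on $v$, and their sum is at least $1-e^{-t^3}$.

Only $Y$ is observed.

**Lemma 7.** *Suppose that the past has the property in Lemma 6, and that we observe $k\ge\exp\{2\gamma t(r-m_0)+Ct\}$ independent words from an anchored sampling rule. There is an estimator $\hat v$ which, for every root $v$ with this past, is $m_0$-separated from $v$ with probability at most $\delta$.*

**Proof.** By Lemma 4, $\mathbb E_v\Phi(Y)=\kappa\sum_j\mathbb P_v(J=j)G_r(j)$. If $v,v'$ are $m_0$-separated, Lemma 6 therefore gives a choice of $\chi'$ and $z$ with
$$|\mathbb E_v\Phi-\mathbb E_{v'}\Phi|\ge\kappa_0(e^{-3T}-Pe^{-t^3})\ge\kappa_0e^{-3T}/2. \tag{14}$$

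Let $\hat\Phi$ be the empirical mean of $\Phi$. Each coefficient of $\Phi(Y)$, as a polynomial in $z$, is bounded by one. Its empirical mean thus has expected absolute error at most $k^{-1/2}$. Summing over the coefficients gives
$$\mathbb E_v\sup_{\chi',z}|\hat\Phi-\mathbb E_v\Phi|\le|\mathcal A|\,P\,k^{-1/2},$$
where the supremum is over the $z$ that satisfy (6) in each coordinate. By Markov's inequality and the assumption on $k$, the supremum is at most $\kappa_0e^{-3T}/5$ with probability at least $1-\delta$.

Let $\hat v$ be a word with the given past that minimizes $\sup_{\chi',z}|\hat\Phi-\mathbb E_{\hat v}\Phi|$. On the preceding event, (14) cannot hold for the pair $v,\hat v$. $\square$

**Proof of Theorem 2 ii).** Take $m_0=13$ and $r=\max(13,\lceil\log_2\log_2n\rceil)$. Then $r\le r^*$ and $n\le1/\omega_r$, and the assumption on $x$ gives the number of samples required in Lemma 7.

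Number the root sites $1,\dots,n$, and simulate $\lceil Td_r\rceil$ further i.i.d. letters at the sites $0,-1,\dots$. For each leaf, simulate a tail of this prefix from site $-l_r$, and place it in front of the leaf. We obtain $k$ independent tails of the extended root from site $-l_r$.

Seen from any target site $j\in\{1,\dots,n\}$, the starting site is $-l_r-j\in\mathcal W_r$. The sampling rule is therefore anchored. If the letters before $j$ are given, Lemmas 5, 6 and 7 recover $R_j$ with error probability at most $2\delta$.

Apply these estimators from left to right, using the letters already estimated as the past. The probability that a first error occurs is at most $2n\delta\le2e^{-t/\log t}$. $\square$

### 5.4 Locating the past in a leaf

For longer roots the left end is too far away to serve as a starting point. We replace it by a stopping time.

**Lemma 8.** *Let $r=r^*$. Suppose that the past consists of between $Td_r$ and $e^{t^2}$ i.i.d. letters of law $\nu$. With probability at least $1-e^{-t^3}$ over the past, one can extract from a leaf a suffix $Y$ that follows an anchored sampling rule. The extraction uses only the leaf and the past.*

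**Proof.** We have $2M\le1/\omega_r$. Choose $2M$ consecutive sites of $\mathcal W_r$, and renumber them $1,\dots,2M$ for this proof. Divide the first $M=b^3$ of them into $b$ blocks of length $b^2$. For $1\le i\le M$, let $\varepsilon_i\in\{-1,1\}$ be the sign of the sum of $\chi(R_j)$ over the block that contains $i$, with ties resolved as $+1$.

For a leaf $X$, define
$$V_s=\sum_{i=1}^M\varepsilon_i\,\chi(X_{s-M+i}),\qquad S=\min\{s\ge M:V_s\ge b^{1.9}\}.$$
If $S$ exists, let $J$ be the site whose family contains $X_S$, and let $Y$ be the suffix after $X_S$. Otherwise put $J=\infty$.

Given the root, $S$ is a stopping time for the letter-by-letter construction of Section 2.1. So, given $J=j$, the word $Y$ is a tail from site $j$. For a site $j$ of the past, the event $\{J=j\}$ involves only the signs $\varepsilon_i$ and the families up to $j$. Its probability therefore depends only on the past.

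It remains to show that, averaging over the root, $J\in\{1,\dots,2M\}$ with probability at least $1-e^{-2t^3}$. Markov's inequality then proves the lemma. Let $Z$ be the number of descendants of the sites before site $1$.

*The rule does not stop early.* Given the family lengths and the signs, the first $Z$ letters of the leaf are i.i.d. of law $\nu$. By Hoeffding's inequality, each $s\le Z$ has $V_s\ge b^{1.9}$ with probability at most $e^{-b^{0.8}/2}$. Since $\mathbb EZ\le e^{t^2}$, we get $\mathbb P(S\le Z)\le e^{t^2-b^{0.8}/2}$.

*The rule stops by time $Z+M$.* Each of the following estimates fails with probability at most $Ce^{-b^{0.1}}$.

First, $\mathbb P(N_j>s)\le e^{-s/(1+\tau)}$. Bernstein's inequality and a union bound give
$$|N_1+\dots+N_j-j|\le b^{1.6}\qquad\text{for all }j\le2M.$$
In particular $X_{Z+M}$ exists and descends from one of the sites $1,\dots,2M$.

Next, let $V'=\sum_{j\le M}\varepsilon_j\zeta_j$, where $\zeta_j$ is the sum of $\chi$ over family $j$. Compare the descendants of each root block with the corresponding block of positions in $V_{Z+M}$. They differ in at most $2b^{1.6}$ positions. Given the lengths alone, the leaf letters are i.i.d. of law $\nu$. By Hoeffding's inequality, the two sums of $\chi$ differ by at most $b^{0.9}$ for every block. Hence $|V_{Z+M}-V'|\le b^{1.9}$.

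Finally, apply Hoeffding's inequality to the letters given the root and the lengths, and then to the indicators of $\{N_j\ge1\}$ given the root. This yields
$$V'\ge\rho(1-u)\sum_{j\le M}\varepsilon_j\chi(R_j)-2b^{1.6}.$$
The last sum is the total of the absolute values of the $b$ block sums. Its mean is at least $cb^2$ by the central limit theorem. By the bounded differences inequality, it is at least $cb^2-b^{1.6}$. Since $\rho(1-u)=e^{-\gamma t}\ge b^{-0.05}$, we conclude that
$$V_{Z+M}\ge cb^{1.95}-3b^{1.6}-b^{1.9}\ge b^{1.9}.$$
As $b\ge e^{20\gamma t}$, the failure probabilities sum to less than $e^{-2t^3}$. $\square$

**Proof of Theorem 1 ii) and of the lower bound in Theorem 1 i).** Take $n=\lfloor e^{t^2}\rfloor$ and $r=r^*$. Let $C_2$ be a constant such that $k\ge\exp\{2\gamma t(r^*-m_0+C_2)\}$ implies the condition of Lemma 7. By monotonicity in $k$, we may work with the least such integer $k$. Then $\log k=O(t\log t)$, and (2) gives
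$$I_k(t)\ge I_{k,n}/n-e^{-t^2/2}. \tag{15}$$

Consider a site $j$ preceded by at least $Td_r$ sites. This excludes at most $e^{Ct}$ values of $j$. By Lemmas 6, 7 and 8, we can use $\mathbb X$ and $R_{1:j-1}$ to construct a word $\hat v$ that is not $m_0$-separated from $R$ at site $j$, except with probability $3\delta$.

Take first $m_0=13$. By Lemma 5, $\hat v_j=R_j$ outside the exceptional event. Fano's inequality gives $H(R_j\mid\mathbb X,R_{1:j-1})\le C\delta\log(1/\delta)$. Summing over $j$ and using (15) proves part ii).

Now let $13\le m_0\le r^*$ be arbitrary. Put $d=d_{m_0}$, $w=e^{-1/d}\in\Gamma_{m_0}$ and $\ell=\lceil d^2\rceil$. For a block $j,\dots,j+\ell-1$ inside the root, consider
$$W=\sum_{i=0}^{\ell-1}w^i\chi(R_{j+i}).$$
The terms with $i\ge\ell$ of the full series sum to at most one in absolute value. Therefore $\hat v$ gives an estimate of $W$ with error at most $2$, with probability at least $1-3\delta$.

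The variable $W$ is independent of $R_{1:j-1}$. It is a sum of bounded independent terms, with variance at least $cd$. By the Berry-Esseen theorem, it falls in any given interval of length $4$ with probability at most $Cd^{-1/2}$. Data processing, applied to the event that the estimate is accurate, gives
$$I(R_{j:j+\ell-1};\mathbb X\mid R_{1:j-1})\ge(1-3\delta)\log(\sqrt d/C)-\log2\ge1,$$
because $d\ge\tau$ is large. Since $\ell\le e^{Ct}$, there are at least $n/(2\ell)$ disjoint blocks to which this applies. The chain rule and (15) yield
$$I_k(t)\ge\frac1{4\ell}\ge c\,t^{-2}\exp\{-C2^{m_0}\}\qquad\text{whenever }x\ge r^*-m_0+C_2. \tag{16}$$

If $x\ge C_2$, choose $m_0=\max(13,\,r^*-\lfloor x-C_2\rfloor)$. Then $2^{m_0}\le2^{13}+Ct2^{-x}$, and (16) is the required bound.

If $x<C_2$, put $k'=\lceil e^{2\gamma tC_2}\rceil$. By (3) and the case just proved, $I_k(t)\ge I_1(t)\ge I_{k'}(t)/k'\ge e^{-Ct}$. This is again the required bound, after enlarging $C$. $\square$

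## 6 Extension to other trees

Consider the same evolution process on a finite rooted tree. Replace $I_{k,n}$ by the information on the root contained in all the leaves, and define the rate in the same way.

**Corollary 2.** *If the root has $k$ outgoing edges, each of length at least $t$, then the upper bound in Theorem 1 i) and Theorem 2 i) hold, whatever the subtrees below these edges. If the root is joined directly to $k$ leaves by edges of length at most $t$, then the lower bounds in Theorem 1 and Theorem 2 ii) hold.*

**Proof.** The TKF91 process is Markov in time. In the first case, the leaves can be simulated from the $k$ sequences at distance $t$ from the root. In the second case, the $k$ leaves can be evolved further until they are at distance $t$. Both assertions follow by data processing. $\square$

In particular, for a star whose branch lengths all lie in $[t-o(t),t]$, the threshold is still $\log k=(2+o(1))\gamma t\log_2t$. Moreover, if the root has too few long edges, no amount of sampling below them can make up for it.

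## 7 Discussion

On a star tree with long branches, hiding the homology structure changes the number of sequences needed to learn the ancestor from exponential in $t$ to $t^{(2\gamma/\log2+o(1))t}$. This holds for every fixed positive indel rate, however small. The constant involves only the slowest mode of the substitution process. Faster modes are needed to tell all letters apart, but they enter a single factor of the statistic $\Phi$ and affect only the term of order $t$ in $\log k$.

The results are asymptotic and assume equal insertion and deletion rates. We have not tried to optimize the constants or the computing time of the estimator. The two bounds in Corollary 1 differ by $O(t\log\log t)$, and the second-order term remains open. For $n\to\infty$ our positive result concerns entropy, while exact recovery is proved for $n\le e^{t/\log t}$. It would be interesting to know whether recovery in edit distance for arbitrarily long roots has the same threshold.

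## References

Andoni, A., Daskalakis, C., Hassidim, A. and Roch, S. (2012). Global alignment of molecular sequences via ancestral state reconstruction. *Stochastic Process. Appl.* 122.

Arribas-Gil, A. (2009). Parameter estimation in multiple-hidden i.i.d. models from biological multiple alignment. arXiv:0909.0639.

Arribas-Gil, A., Gassiat, E. and Matias, C. (2006). Parameter estimation in pair-hidden Markov models. *Scand. J. Statist.* 33.

Borwein, P., Erdélyi, T. and Kós, G. (1999). Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79.

Burudgunte, A., Valiant, P. and Wang, H. (2026). Quasipolynomial trace reconstruction. arXiv:2607.04073.

Chase, Z. (2021). Separating words and trace reconstruction. *Proc. STOC.*

Chase, Z. and Peres, Y. (2021). Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454.

Chen, X., De, A., Lee, C. H., Servedio, R. A. and Sinha, S. (2021). Near-optimal average-case approximate trace reconstruction from few traces. arXiv:2107.11530.

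Chen, X., De, A., Lee, C. H., Servedio, R. A. and Sinha, S. (2022). Approximate trace reconstruction from a single trace. arXiv:2211.03292.

Daskalakis, C. and Roch, S. (2013). Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. *Ann. Appl. Probab.* 23.

De, A., O'Donnell, R. and Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. *Proc. STOC.*

Fan, W.-T. L. and Roch, S. (2020). Statistically consistent and computationally efficient inference of ancestral DNA sequences in the TKF91 model under dense taxon sampling. *Bull. Math. Biol.* 82.

Holden, N., Pemantle, R., Peres, Y. and Zhai, A. (2020). Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. *Math. Stat. Learn.* 2.

Jeong, R. and Pernice, F. (2026). The random subsequence model and uniform codes for the deletion channel. arXiv:2604.07234.

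Nazarov, F. and Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *Proc. STOC.*

OpenAI (2026a). Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math.

OpenAI (2026b). A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction. Preprint, github.com/openai/math.

Peres, Y. and Zhai, A. (2017). Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. *Proc. FOCS.*

Perry, A., Weed, J., Bandeira, A. S., Rigollet, P. and Singer, A. (2019). The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* 1.

Thorne, J. L., Kishino, H. and Felsenstein, J. (1991). An evolutionary model for maximum likelihood alignment of DNA sequences. *J. Mol. Evol.* 33.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
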